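# Sharp smoothness conditions for HEGY tests under periodic variation, and a bootstrap impossibility theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou and Politis derived the null limits of the HEGY seasonal unit root tests under periodic variation and proposed bootstrap versions. This paper determines how far their smoothness assumptions can be weakened. The data are $T$ years of a quarterly seasonal random walk. The noise is a periodic linear process with iid innovations, four moments, and a continuous positive definite spectral density matrix. Consider the class of such noises whose season-averaged spectral density has modulus of continuity $O(\mu)$, and use $k\to\infty$, $k=o(T^{1/3})$ lags. The augmented statistics for the roots $\pm1$ keep their limits throughout the class if and only if $\mu(1/k)\log k\to0$. The statistics for all four roots do so if and only if, in addition, $\int_{1/(4T)}^{1/k}\mu(x)x^{-1}dx\to0$. The same integral condition, with a block length $b\to\infty$, $b=o(\sqrt T)$ in place of $k$, characterizes consistency at $\pm i$ of the seasonal block bootstrap that resamples whole years and imposes all four roots. At $\pm1$, a random lag length restores the limits under continuity alone. At $\pm i$, no estimator of the null distribution of the $F$-statistic, bootstrap or otherwise, is consistent for all stationary Gaussian noises with a continuous positive spectral density.

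## 1. Introduction

A seasonal unit root test has to work without knowledge of the short-run dynamics. The HEGY test [1] absorbs them by lag augmentation, while its unaugmented version [2] leaves them in the error. Zou and Politis [3] study both tests when the dynamics vary with the season. They obtain the augmented limits for VARMA noise, and the unaugmented limits for moving averages with $\sum_j j\|\Theta_j\|<\infty$. Since the joint limits are not pivotal, they propose a seasonal iid bootstrap and a seasonal block bootstrap.

Both assumptions make the spectral density at least continuously differentiable. So do those of the non-periodic HEGY theory in [6, 7], which extends the Augmented Dickey–Fuller (ADF) theory of [4, 5]. For the ADF test, Paparoditis and Politis [8] go beyond linear processes and describe a continuous, strictly positive spectral density as essentially the only requirement. All these conditions are sufficient ones. I know of no necessary condition, with or without periodic variation.

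How rough can the noise be? This paper gives necessary and sufficient conditions, in terms of a modulus of continuity, for the augmented test and for the seasonal block bootstrap. It works under the null hypothesis of all four roots, with linear noise and iid innovations. Only the season-averaged spectral density has to be smooth. For the moduli $|\log x|^{-\kappa}$, and the lag and block rates stated in the abstract, both procedures are valid throughout the class exactly when $\kappa>1$. In particular, continuity and positivity alone do not suffice, even for the ADF test with Gaussian noise.

Real and complex roots fail for different reasons. At $\pm1$, the autoregressive fit behaves like a Fourier partial sum and can miss the spectral density. Drawing the lag length at random cures this. At $\pm i$, the $F$-statistic also depends on the asymmetry of the spectrum at frequencies almost too close to $\pi/2$ to be resolved. No bootstrap can recover this asymmetry for all continuous spectra.

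The impossibility results of [9, 10] concern uniformity over a class of noises, and that of [11] concerns all processes obeying a functional central limit theorem. The failure proved here is pointwise. It occurs for one fixed stationary Gaussian noise with a continuous spectral density between $1/2$ and $2$, whose long-run variances can be estimated consistently.

The analytic tools have a long history. The Dini–Lipschitz condition, Fejér's polynomials and the category method come from Fourier series [12], and Lemma 3 is of Bernstein–Szegő type [13]. Orthogonal polynomials can be unbounded for weights bounded below [14], even continuous ones [15]. Lemma 6 is a construction of this kind; see also [16], and [17] for the recursion coefficients of such examples. Lemma 8 is close to the Cesàro asymptotics of [18] and to [19, 20]. No novelty is claimed for these phenomena, and the forms needed here are proved. The contribution is the statistical theorems.

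Section 2 gives the setting. Section 3 treats the augmented test and Section 4 the seasonal block bootstrap. Section 5 gives the lower bound for all calibration methods, and Section 6 concludes. All proofs are in the Appendix.

## 2. Periodically varying time series with continuous spectrum

Let $n=4T$. The data satisfy the hypothesis $H_0^{1,2,3,4}$ of [3]:
$$(1-L^4)Y_\tau=V_\tau,\quad \tau=1,\dots,n,\qquad Y_\tau=0\ \text{ for }\tau\le0 .$$
Write $\mathbf V_t=(V_{4t-3},\dots,V_{4t})'$, and define $\mathbf Y_t$ likewise. Spectral densities are functions on the unit circle, $m$ is normalized arc length, and $\hat v(j)=\int v\,\bar z^j\,dm$. A function is *even* if $v(\bar z)=v(z)$.

**Assumption 1.** $\mathbf V_t=\sum_{j\in\mathbb Z}\Theta_j\epsilon_{t-j}$ with $\sum\|\Theta_j\|^2<\infty$. The $\epsilon_t\in\mathbb R^4$ are iid with mean zero, identity covariance and finite fourth moments. The spectral density matrix $\mathbf f$, defined by $\hat{\mathbf f}(j)=E\mathbf V_t\mathbf V_{t+j}'$, is continuous and positive definite.

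Let $\gamma_s(j)=EV_sV_{s-j}$ and $\gamma(j)=\frac14\sum_{s=1}^4\gamma_s(j)$. The $\gamma(j)$ are the Fourier coefficients of the *pooled spectral density*
$$w(z)=\tfrac14\,e_z^*\,\mathbf f(z^4)\,e_z,\qquad e_z=(z,z^2,z^3,z^4)' .$$
It is even, continuous and positive. It is the spectral density of what [3] calls the misspecified constant parameter representation.

For $\omega\in\{1,-1,i,-i\}$ put
$$x_\tau^\omega=\sum_{l=1}^4\omega^lY_{\tau-l}=\sum_{r=1}^{\tau-1}\omega^{\tau-r}V_r .$$
The four HEGY regressors are $x^1_\tau$, $x^{-1}_\tau$, $\operatorname{Re}x^i_\tau$ and $-\operatorname{Im}x^i_\tau$. Regress $(1-L^4)Y_\tau$ on them and on $k$ of its own lags, for $\tau=k+1,\dots,n$. Let $t_1,t_2$ be the $t$-statistics of the first two regressors. Let $F_{\mathcal B}$ be the $F$-statistic of the set $\mathcal B$ of regressors, which is one of $\{1,2\}$, $\{3,4\}$, $\{1,3,4\}$, $\{2,3,4\}$, $\{1,2,3,4\}$. The unaugmented test is the case $k=0$.

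Let $\mathbf W$ be a Brownian motion with covariance $\Sigma=\mathbf f(1)$, and set
$$Z_\omega=\frac{e_\omega^*\mathbf W}{2\sqrt{w(\omega)}},\qquad I_\omega=\int_0^1\bar Z_\omega\,dZ_\omega,\qquad J_\omega=\int_0^1|Z_\omega|^2,\qquad \xi_\omega=\frac{I_\omega}{\sqrt{J_\omega}} .$$
In this notation the augmented limits in Theorem 3.1 of [3] are
$$(t_1,t_2,F_{3,4})\Rightarrow(\xi_1,\xi_{-1},|\xi_i|^2),\tag{2.1}$$
and the other $F$-statistics tend to the corresponding weighted averages.

A *modulus* is a continuous, concave, nondecreasing function $\mu\not\equiv0$ on $[0,\infty)$ with $\mu(0)=0$. A function $v$ *has modulus $\mu$* if $|v(ze^{ix})-v(z)|\le\mu(|x|)$ for all $z$ and $x$. Three classes are used.

- $\mathcal N(\mu)$ consists of the noises satisfying Assumption 1 whose pooled density has modulus $C\mu$ for some $C$.
- $\mathcal W$ consists of the even continuous $w$ with $1/2\le w\le2$. Each $w$ is identified with the stationary Gaussian noise having that spectral density, whose law is $P_w$.
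- $\mathcal W(\mu)$ consists of the members of $\mathcal W$ with modulus $\mu$, so that $\mathcal W(\mu)\subset\mathcal N(\mu)$.

The last two classes are complete in the uniform metric. A property holds for *generic* $w$ if it holds on a dense $G_\delta$ set, which is in particular nonempty.

## 3. Augmented HEGY test

### 3.1. The limits under continuity alone

Let $a(z)=1+a_1z+\dots+a_kz^k$ minimize $\int|a|^2w\,dm$, and let $\sigma^2$ be the minimum. The normalized pooled spectrum of the prediction error $a(L)V_\tau$ is
$$u=|a|^2w/\sigma^2 .$$
For a real even function $v$ put
$$\Gamma_K(v)=-\sum_{j=1}^{K}(1-j/K)\sin(\pi j/2)\,\hat v(j).$$
This is a Fejér mean of the series that defines $\Gamma^{(4)}$ in [3]. Define
$$\rho_T(\omega)=\sqrt{u(\omega)},\qquad h_T=\Gamma_n(u),\qquad \xi_\omega(\rho,h)=\frac{\rho^2I_\omega+\frac12(\rho^2-1)+ih}{\rho\sqrt{J_\omega}} .$$

**Theorem 3.1.** *Let Assumption 1 hold and $0\le k=o(T^{1/3})$. The $\Theta_j$ may depend on $T$, provided that $\mathbf f$ converges uniformly to a positive definite limit, from which the $Z_\omega$ are then defined. The following hold jointly, and also along subsequences.*

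*(a) If $\rho_T(1)\to\rho\in(0,\infty)$, then $t_1\Rightarrow\xi_1(\rho,0)$. The same holds for $t_2$, with $-1$ in place of $1$.*

*(b) Let $\rho_T(i)\to\rho\in(0,\infty)$. If $h_T\to h\in\mathbb R$, then $F_{3,4}\Rightarrow|\xi_i(\rho,h)|^2$. If $|h_T|\to\infty$, then $F_{3,4}/h_T^2\Rightarrow1/(\rho^2J_i)$.*

*(c) $|\mathcal B|F_{\mathcal B}=(1+o_p(1))\big(t_1^2\,1_{1\in\mathcal B}+t_2^2\,1_{2\in\mathcal B}+2F_{3,4}\,1_{3\in\mathcal B}\big)+o_p(1)$.*

**Remark 3.1.** The limits (2.1) correspond to $\rho=1$ and $h=0$. If $\sum|\gamma(j)|<\infty$ and $k\to\infty$, Baxter's inequality [21] gives $\sum_{j\ne0}|\hat u(j)|\to0$. So (2.1) holds under absolute summability.

### 3.2. Necessary and sufficient conditions

Define
$$D(k)=\mu(1/k)\log k,\qquad H_T(\ell)=\int_{1/n}^{1/\ell}\frac{\mu(x)}x\,dx .$$

**Theorem 3.2.** *Let $\mu$ be a modulus, and let $k=k_T\to\infty$ be deterministic with $k=o(T^{1/3})$.*

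*(a) $(t_1,t_2)\Rightarrow(\xi_1,\xi_{-1})$ for every noise in $\mathcal N(\mu)$ if and only if $D(k)\to0$.*

*(b) (2.1) holds for every noise in $\mathcal N(\mu)$ if and only if $D(k)\to0$ and $H_T(k)\to0$.*

*(c) If $\limsup D(k)=\infty$, then for generic $w\in\mathcal W(\mu)$, $\limsup_TP_w(t_1<x)=1$ for every real $x$. If $\limsup H_T(k)=\infty$, the same holds for $P_w(F_{3,4}>x)$.*

**Remark 3.2.** The proofs for $t_1$ apply unchanged to the ADF regression of an ordinary random walk, by keeping only $\omega=1$. Take $\mu(x)=|\log x|^{-1/2}$ near zero. For every lag sequence as above, some Gaussian noise with a continuous positive spectral density then makes the ADF test reject a true null with probability tending to one along a subsequence. This does not contradict results that assume summable autocovariances.

**Remark 3.3.** The periodic part of the spectrum needs no smoothness beyond continuity. For example, interlace two independent stationary Gaussian series with continuous spectral densities $v$ and $2-v$, where $0<v<2$. Then $w\equiv1$, and (2.1) holds however rough $v$ is.

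### 3.3. Random lag length

Every deterministic lag sequence in Theorem 3.2 is defeated by some continuous spectrum. A given spectrum, however, can defeat only a vanishing fraction of lag lengths.

**Theorem 3.3.** *Let Assumption 1 hold, $K\to\infty$ and $K=o(T^{1/3})$. Draw $k$ uniformly from $\{1,\dots,K\}$, independently of the data. Then $(t_1,t_2)\Rightarrow(\xi_1,\xi_{-1})$ and $F_{1,2}\Rightarrow\frac12(\xi_1^2+\xi_{-1}^2)$.*

## 4. Seasonal block bootstrap unaugmented HEGY test

### 4.1. The algorithm

In this section $k=0$, and the block length $b$ is a multiple of four. The following is Algorithm 4.1 of [3] for $H_0^{1,2,3,4}$, which builds on [22].

**Algorithm 4.1.**

1. For each season, regress $(1-L^4)Y_\tau$ on the four HEGY regressors and center the residuals. Call them $\check V_\tau$.
2. Draw blocks of $b$ consecutive residuals, independently and uniformly among those that start in a first quarter. Join them and keep the first $n$ values $V^*_\tau$.
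3. Solve $(1-L^4)Y^*_\tau=V^*_\tau$ with zero initial values, and compute the unaugmented statistics from $Y^*$.

For the other hypotheses, [3] retains the estimated coefficients of the untested roots in step 3. That variant is not treated in Theorem 4.1, but Theorem 5.1 applies to it.

### 4.2. Necessary and sufficient condition for consistency

For a statistic $S$, let $d_T(S)=\sup_x|P^*(S^*\le x)-P(S\le x)|$, where $P^*$ is the bootstrap probability.

**Theorem 4.1.** *Use Algorithm 4.1 with $b\to\infty$ and $b=o(\sqrt T)$.*

*(a) Under Assumption 1, $d_T(S)\to0$ in probability for $S=t_1,t_2,F_{1,2}$.*

*(b) Let $\mathcal B\supset\{3,4\}$. Then $d_T(F_{\mathcal B})\to0$ in probability for every noise in $\mathcal N(\mu)$ if and only if $H_T(b)\to0$.*

*(c) If $\mathcal B\supset\{3,4\}$ and $\limsup H_T(b)=\infty$, then $\limsup_TE_w\,d_T(F_{\mathcal B})=1$ for generic $w\in\mathcal W(\mu)$.*

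**Remark 4.1.** The table shows which of the sequences allowed in Theorems 3.2 and 4.1 give validity throughout $\mathcal N(\mu)$.

| $\mu(x)$ near $0$ | Augmented, roots $\pm1$ | Augmented, all roots | Block bootstrap, roots $\pm i$ |
|---|---|---|---|
| $(\log\frac1x)^{-\kappa}$, $\kappa>1$ | every $k$ | every $k$ | every $b$ |
| $(\log\frac1x\,\log\log\frac1x)^{-1}$ | every $k$ | $\log\log k\sim\log\log T$ | $\log\log b\sim\log\log T$ |
| $(\log\frac1x)^{-\kappa}$, $0<\kappa\le1$ | none | none | none |

On these scales the block bootstrap tolerates more roughness than the augmented test at $\pm1$, but not when the roots $\pm i$ are included.

**Remark 4.2.** Following [4], Theorem 3.1 of [3] requires $k$ to exceed a power of $T$. For smooth spectra this requirement is unnecessary [5, 6]. The middle row shows that it cannot simply be dropped for rough ones. There $k=\lceil T^{1/4}\rceil$ is valid, whereas $k=\lceil\log T\rceil$ gives $H_T(k)\to\infty$ and defeats the test of $\pm i$.

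## 5. A lower bound for all calibration methods

The failure at $\pm i$ is not peculiar to one algorithm. In the next theorem, $\hat c_T$ and $\hat\Psi_T$ may be any measurable functions of the data and of independent randomization.

**Theorem 5.1.** *Let $\mathcal B\supset\{3,4\}$. Let $0\le k\le K_T=o(T^{1/3})$, where $k$ is deterministic or is drawn independently of the data.*

*(a) Let $\hat c_T$ be a critical value. Suppose that for every stationary Gaussian autoregressive noise there is a constant $C$ with $P(\hat c_T\le C)\to1$. Then, for generic $w\in\mathcal W$,*
$$\limsup_{T\to\infty}P_w(F_{\mathcal B}>\hat c_T)=1 .$$

*(b) Let $\hat\Psi_T$ be a random distribution function, and put $d_T=\sup_x|\hat\Psi_T(x)-P(F_{\mathcal B}\le x)|$. If $d_T\to0$ in probability for every stationary Gaussian autoregressive noise, then $\limsup_TE_w\,d_T=1$ for generic $w\in\mathcal W$.*

*In particular, no estimator of the null distribution of $F_{\mathcal B}$ is consistent at every $w\in\mathcal W$.*

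**Remark 5.1.** The theorem covers both bootstraps of [3], other block lengths, sieve and wild bootstraps, subsampling, and simulation from an estimated limit. By Theorem 4.1(a), it has no counterpart for the unaugmented statistics at $\pm1$.

**Remark 5.2.** The obstruction belongs to the $F$-statistic and not to the testing problem. Appendix D shows that Algorithm 4.1 is consistent for $n^{-2}\sum|x_\tau^i|^2$ under Assumption 1 alone. Up to scaling, this is a seasonal Sargan–Bhargava statistic of the kind studied in [7].

## 6. Conclusion

For a seasonal random walk with linear noise and iid innovations, the smoothness assumptions of [3] can be replaced by logarithmic continuity conditions on one scalar function. Over classes defined by a modulus of continuity, these conditions cannot be improved. Below the threshold, the real roots can still be handled by a random lag length or by the block bootstrap. At the complex roots, no method estimates the null law of the $F$-statistic for all continuous spectra.

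The negative results are asymptotic and hold along subsequences of sample sizes. The positive results do not cover the dependent innovations allowed in [3], deterministic terms, or data with only some of the four roots. An exact condition for the seasonal iid bootstrap is not obtained.

## Appendix

Throughout, $C$ denotes constants that do not depend on $T$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of a function on the circle are those of its Fourier coefficients, and $\|\cdot\|_\infty$ is its supremum norm. The Fejér kernel $\Phi_K$ has coefficients $(1-|j|/K)_+$ and satisfies
$$0\le\Phi_K(e^{ix})\le C\nu_K(x),\qquad \nu_K(x)=\frac K{1+K^2x^2},\quad |x|\le\pi .$$

The filter $a$ is real and has no zeros in the closed unit disc. Also $\min w\le\sigma^2\le\max w$, so $\|a\|_2\le C$ and $\|a\|_1\le C\sqrt{k+1}$.

Let $c(j)$ be the Fourier coefficients of $aw$. The Yule–Walker equations give $c(1)=\dots=c(k)=0$. Hence $aw=A+B$, where $A$ has only frequencies $\le0$ and $B(z)=\sum_{j>k}c(j)z^j$. Multiplying by $\bar a$ and collecting the positive frequencies gives
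$$u=1+2\operatorname{Re}G,\qquad G(z)=\sum_{j\ge1}\hat u(j)z^j=\sigma^{-2}a(1/z)B(z).\tag{0}$$

### Appendix A. Proof of Theorem 3.1

Put $V=(V_1,\dots,V_n)'$, $\bar\gamma(j)=\max_s|\gamma_s(j)|$, and
$$Q_\omega=\frac1n\sum_{1\le r<q\le n}\bar\omega^{\,q-r}V_rV_q,\qquad R_\omega=\frac1{n^2}\sum_{\tau=1}^n|x_\tau^\omega|^2 .$$

**Lemma 1.** *(a) For deterministic vectors $v$ and matrices $M$, $E|v'V|^2\le C|v|^2$ and $\operatorname{Var}(V'MV)\le C\|M\|_F^2$.*

*(b) $\sum_j\bar\gamma(j)^2\le C$. The sum of $\omega^j\gamma_s(j)$ over at most $n$ consecutive integers $j$ is $O(\log n)$, uniformly.*

*(c) Jointly, $(Q_\omega-EQ_\omega,R_\omega)\Rightarrow w(\omega)(I_\omega,J_\omega)$ and $T^{-2}\sum_t\mathbf Y_t\mathbf Y_t'\Rightarrow\int_0^1\mathbf W\mathbf W'$.*

*Proof.* (a) The map from the innovations to $V$ has squared operator norm at most $\sup\|\mathbf f\|$. This gives the first bound. It also gives $V'MV=\epsilon'N\epsilon$ with $\|N\|_F\le C\|M\|_F$. In the last form, terms belonging to distinct unordered pairs of years are uncorrelated, and the second bound follows.

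(b) The $\gamma_s(-j)$ are the Fourier coefficients of the bounded function $z^{-s}(\mathbf f(z^4)e_z)_s$. Use Parseval's identity and the $O(\log n)$ bound on the $L^1$ norm of the Dirichlet kernel.

(c) Consider $T^{-1/2}\sum_t\phi(t/T)\mathbf V_t$ for a step function $\phi$. The transform $\sum_t\phi(t/T)e^{itx}$ is $O(1/|x|)$ and has squared $L^2$ norm $O(T)$. So $\mathbf f$ may be replaced by $\Sigma$ in computing limiting covariances. The transfer function of $(\Theta_j)$ is bounded, so the coefficient of each $\epsilon_j$ is $O(T^{-1/2}\log T)$, as in (b). By Lindeberg's theorem, the finite-dimensional distributions of $T^{-1/2}\mathbf Y_{\lfloor T\cdot\rfloor}$ converge to those of $\mathbf W$.

Split the years into $g$ consecutive groups of nearly equal size. By (a), the part of $Q_\omega$ with $r$ and $q$ in the same group has variance $O(1/g)$. The remaining part has mean $o(1)$, and it converges to $w(\omega)$ times the Itô sum for $I_\omega$ on $g$ intervals. Also by (a), freezing the partial sums within groups changes the two normalized sums of squares by $O(g^{-1/2})$ in $L^1$. Let $T\to\infty$ and then $g\to\infty$. ∎

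*Proof of Theorem 3.1.* Vectors are now indexed by $\tau=k+1,\dots,n$. Let $\zeta_\tau=a(L)V_\tau$, let $\Lambda$ be the matrix of the $k$ lags, and let $\Pi$ project onto its columns. Replacing the response by $\zeta$ leaves the statistics unchanged. Note that the sum of $EV_\tau V_{\tau-j}$ over $N$ consecutive $\tau$ equals $N\gamma(j)+O(\bar\gamma(j))$.

*Step 1: the scores.* Let $S_\omega=n^{-1}\sum_\tau\bar x^\omega_\tau\zeta_\tau$. The coefficient of $V_rV_q$ in $S_\omega$ is
$$n^{-1}\bar\omega^{\,q-r}\sum_la_l\bar\omega^l\,1\{\max(r,k)<q+l\le n\}.$$
It equals the coefficient in $a(\bar\omega)Q_\omega$ unless $q\le k$, $q>n-k$, or $q\le r<q+k$. There are at most $3kn$ such pairs, and each discrepancy is $O(\|a\|_1/n)$. By Lemma 1(a), $\operatorname{Var}(S_\omega-a(\bar\omega)Q_\omega)=O(k^2/n)$. Moreover,
$$ES_\omega=\beta_\omega+O\Big(n^{-1}\|a\|_1\sum_{|j|\le n}\bar\gamma(j)\Big)=\beta_\omega+o(1),\qquad \beta_\omega=\sum_{j=k+1}^n(1-j/n)\bar\omega^jc(j).$$
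Therefore
$$S_\omega=a(\bar\omega)(Q_\omega-EQ_\omega)+\beta_\omega+o_p(1).\tag{A.1}$$
The Dirichlet kernel bound gives $|\beta_\omega|\le C\|aw\|_\infty\log n$, so $S_\omega=O_p(\sqrt{k+1}\,\log n)$.

*Step 2: the regression.* By Lemma 1, $\Lambda'\Lambda/n$ differs from the Toeplitz matrix of $w$ by $O_p(k/\sqrt n)$ in Frobenius norm. Hence $\|(\Lambda'\Lambda)^{-1}\|=O_p(1/n)$.

Each entry of $\Lambda'\zeta$ has mean $O(1)$, by the Yule–Walker equations, and variance $O(n)$. Each entry of $\Lambda'x^\omega$ has mean $O(n\log n)$ and variance $O(n^2)$. Thus
$$|\Pi\zeta|^2=O_p(k),\qquad |\Pi x^\omega|^2=O_p(kn\log^2n).$$

For $\omega\ne\omega'$, sum the identity
$$\bar x^\omega_{\tau+1}x^{\omega'}_{\tau+1}=\bar\omega\omega'(\bar x^\omega_\tau+V_\tau)(x^{\omega'}_\tau+V_\tau)$$
over $\tau$ and apply the Cauchy–Schwarz inequality. This gives $\sum_\tau\bar x^\omega_\tau x_\tau^{\omega'}=O_p(n^{3/2})$. So the matrix $X$ with the four columns $x^\omega$ satisfies
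$$n^{-2}X^*(\mathrm{Id}-\Pi)X=\operatorname{diag}(R_\omega)+O_p(n^{-1/2}),\qquad n^{-1}X^*(\mathrm{Id}-\Pi)\zeta=(S_\omega)+o_p(1).$$

The residual sum of squares is therefore $|\zeta|^2-O_p((k+1)\log^2n)$. By Lemma 1(a), $|\zeta|^2/n=\sigma^2+o_p(1)$. Put $\theta_\omega=S_\omega/(\sigma\sqrt{R_\omega})$. Since $n^{-1/2}S_\omega=o_p(1)$, the off-diagonal terms are negligible. Up to a factor $1+o_p(1)$ and an additive $o_p(1)$, we get $t_1=\theta_1$, $t_2=\theta_{-1}$, and $|\mathcal B|F_{\mathcal B}=\sum|\theta_\omega|^2$, the sum being over the roots tested. This proves (c).

*Step 3: the centering.* By (0), and since $\sum_{j\le n+k}|c(j)|1\{j>k\}\le C\sqrt n$,
$$\begin{aligned}\sigma^2\sum_{j\ge1}\Big(1-\frac jn\Big)_+\bar\omega^j\hat u(j)&=\sum_la_l\omega^l\sum_{j>k}\Big(1-\frac{j-l}n\Big)_+\bar\omega^jc(j)\\&=a(\omega)\beta_\omega+O(k^{3/2}n^{-1/2}).\end{aligned}$$
The error tends to zero. After division by $\sigma^2$, the left side has real part $\frac12\{(\Phi_n*u)(\omega)-1\}$. Its imaginary part is $0$ at $\omega=\pm1$ and $h_T$ at $\omega=i$.

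By Bernstein's inequality, $|a|^2$ has derivative $O(k^2)$. If $\rho_T(\omega)$ is bounded, it follows that
$$|(\Phi_n*u)(\omega)-u(\omega)|\le C\int_{-\pi}^\pi\nu_n(x)\big\{k^2|x|+|w(\omega e^{ix})-w(\omega)|\big\}dx\to0 .$$
Multiplying (A.1) by $a(\omega)/\sigma^2$ now gives, for $\omega\in\{1,-1,i\}$,
$$\frac{a(\omega)}{|a(\omega)|}\,\theta_\omega=\frac{\rho_T^2\,(Q_\omega-EQ_\omega)/w(\omega)+\frac12(\rho_T^2-1)+ih_T1_{\omega=i}+o_p(1)}{\rho_T\sqrt{R_\omega/w(\omega)}} .$$
Since $a(\pm1)>0$, Lemma 1(c) yields (a) and (b). ∎

Two properties of the limit laws are used below.

**(L1)** They have no atoms. Each level set lies in the zero set of a nonzero element of a finite sum of Wiener chaoses, and such a set has probability zero.

**(L2)** For stationary noise, $\mathcal B\supset\{3,4\}$ and $x>0$, the limiting probability of $\{F_{\mathcal B}>x\}$ is strictly increasing in $|h|$.

To see (L2), note that the $e_\omega$ are then orthogonal eigenvectors of $\Sigma$. So $Z_1,Z_{-1},Z_i$ are independent, and $Z_i$ is a circular complex Brownian motion. By the skew-product representation, $\operatorname{Im}I_i$ is $N(0,J_i/2)$ given the path $|Z_i|$. That path determines $J_i$ and $\operatorname{Re}I_i=\frac12(|Z_i(1)|^2-1)$. Conditionally on it and on $Z_{\pm1}$, the event $\{F_{\mathcal B}\le x\}$ confines a normal variable with mean $h$ to a symmetric interval. This interval has positive length with positive probability.

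### Appendix B. Proof of Theorem 3.2

#### B.1. Sufficiency

**Lemma 2.** *For each $K\ge1$ there is a measure $\lambda_K$ on $\{|y|=e^{-1/K}\}$, of mass at most $6e^2$, such that for all $k\le K$ and $|z|=1$,*
$$|u(z)-1|\le\int|G(zy)|\,d\lambda_K(y)+C\int_{-\pi}^\pi\nu_K(x)\,|w(ze^{ix})-w(z)|\,|a(ze^{ix})|^2dx .$$
*Also $|\Gamma_K(u)|\le e^2\max_{|y|=e^{-1/K}}|G(y)|$.*

*Proof.* Let $\kappa$ be a trigonometric polynomial of degree at most $2K$, and let $\tilde\kappa$ have coefficients $\hat\kappa(j)e^{j/K}$. Then $\kappa*G=\tilde\kappa*G(e^{-1/K}\,\cdot)$. Expanding the exponential and applying Bernstein's inequality in $L^1$ gives $\int|\tilde\kappa|\,dm\le e^2\int|\kappa|\,dm$.

Take $\kappa=2\Phi_{2K}-\Phi_K$, which reproduces $|a|^2$. Then
$$u-1=2\operatorname{Re}(\kappa*G)+\sigma^{-2}\big\{w\,(\kappa*|a|^2)-\kappa*(w|a|^2)\big\},$$
which gives the first bound. For the second, use $\Gamma_K(u)=\operatorname{Im}(\Phi_K*G)(-i)$. ∎

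**Lemma 3.** *If the noise is in $\mathcal N(\mu)$, $k\to\infty$ and $D(k)\to0$, then $\|u-1\|_\infty\to0$ and $\Gamma_k(u)\to0$.*

*Proof.* By Jackson's theorem there is a real trigonometric polynomial $q$ of degree at most $k$ with $\|1-qw\|_\infty\le C\mu(1/k)$. For large $k$, the Fejér–Riesz theorem gives $q=|p|^2$, where $p$ is a polynomial of degree at most $k$ with $1/C\le|p|\le C$ on the closed disc. From $aw=A+B$,
$$a/\bar p=(1-qw)a/\bar p+pA+pB .$$
The functions $a/\bar p$ and $pA$ have frequencies at most $k$, while $pB$ has frequencies above $k$. Hence, for $|z|<1$,
$$p(z)B(z)=-\int\frac{(1-qw)a}{\bar p}(y)\,\frac{(z\bar y)^{k+1}}{1-z\bar y}\,dm(y).$$
On $|z|=e^{-1/k}$ this gives $|B(z)|\le CD(k)\|a\|_\infty$, and there $|a(1/z)|\le e\|a\|_\infty$. Thus $|G(z)|\le CD(k)\|u\|_\infty$.

Lemma 2 with $K=k$ yields $\|u-1\|_\infty=o(\|u\|_\infty)$. So $u\to1$ uniformly, and the second bound of Lemma 2 gives $\Gamma_k(u)\to0$. ∎

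**Lemma 4.** *Let $v$ be real, even and continuous, and put $\Delta v(x)=v(ie^{ix})-v(ie^{-ix})$. For integers $1\le\ell\le K$,*
$$\Gamma_K(v)-\Gamma_\ell(v)=\frac1{2\pi}\int_{1/K}^{1/\ell}\frac{\Delta v(x)}x\,dx+O\Big(\int_0^\pi(\nu_\ell+\nu_K)|\Delta v|\,dx\Big),$$
*with an absolute constant. Note that $\Gamma_1=0$ and that the error is $O(\sup|\Delta v|)$.*

*Proof.* The sine coefficients of $\Delta v$ are $-4\hat v(j)\sin(\pi j/2)$. So $\Gamma_K(v)$ is $1/(2\pi)$ times the integral over $(0,\pi)$ of $\Delta v$ against
$$\sum_{j\le K}\Big(1-\frac jK\Big)\sin jx=\frac12\cot\frac x2-\frac{\sin Kx}{4K\sin^2(x/2)}=\frac12\cot\frac x2\;1\{x>1/K\}+O(\nu_K(x)).$$
Finally, $\frac12\cot(x/2)-1/x=O(\nu_\ell(x))$ for $0<x<1/\ell$. ∎

Lemma 3 and Theorem 3.1 give sufficiency in (a).

For (b), note that $\phi=|a|^2/\sigma^2$ converges uniformly to $1/w$. Apply Bernstein's inequality to the difference between $\phi$ and a fixed trigonometric polynomial close to $1/w$. This shows that $\|\phi'\|_\infty=o(k)$, and hence $|\Delta u(x)|\le C\mu(x)+o(k)\,x$. Lemmas 3 and 4 give $|h_T|\le CH_T(k)+o(1)$, and Theorem 3.1 applies.

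#### B.2. Necessity

Call $w_0$ a *base* if it is the spectral density of a stationary autoregression and $1/2<w_0<2$.

**Lemma 5.** *Let $\mathcal X=\mathcal W$, or let $\mathcal X=\mathcal W(\mu)$ with $\mu(x)/x\to\infty$ as $x\to0$. Let $\mathcal L_T$ be continuous real functions on $\mathcal W$, and let $c\in\mathbb R$. Suppose that for every base $w_0$ and every $c'<c$ there are even continuous $g_T$ such that, along a subsequence,*
$$\|g_T\|_\infty\to0,\qquad \mathcal L_T(w_0+g_T)>c' .$$
*When $\mathcal X=\mathcal W(\mu)$, suppose also that $g_T$ has modulus $\mu/2$. Then $\limsup\mathcal L_T(w)\ge c$ for generic $w\in\mathcal X$.*

*Proof.* Consider $\mathcal W(\mu)$; the other case is the same without the moduli.

Bases having modulus $(1-\eta)\mu$ for some $\eta>0$ are dense. Indeed, given $w$, form $w_1=1+(1-2\eta)(\Phi_K*w-1)$ with $K$ large and $\eta$ small. Then approximate $1/w_1$ in $C^1$ by an even trigonometric polynomial, and use $\mu(x)\ge x\mu(\pi)/\pi$ on $[0,\pi]$.

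For such a base, $w_0+g_T$ eventually lies in $\mathcal W(\mu)$. For small increments this holds because $w_0$ is Lipschitz and $\mu(x)/x\to\infty$. For the other increments it holds because $\|g_T\|_\infty\to0$. So each open set $\bigcup_{T\ge N}\{\mathcal L_T>c-1/N\}$ is dense, and Baire's theorem applies. ∎

For fixed $T$, the law of the data is continuous in total variation as a function of $w\in\mathcal W$. So every $\mathcal L_T$ used below is continuous. If $\mu(x)=O(x)$, then $D(k)$, $H_T(k)$ and $H_T(b)$ all tend to zero. Hence $\mu(x)/x\to\infty$ whenever one of these conditions fails.

The first perturbation hides negative partial autocorrelations just beyond the last fitted lag.

**Lemma 6.** *There are absolute constants $\varepsilon_0,C_0>0$ with the following property. For every base $w_0$, all large $k$, and $0<\varepsilon\le\varepsilon_0$, there is an autoregressive density $w=w_0+g$ such that $\|g\|_\infty\le C_0\varepsilon$, $g$ has modulus $C_0\varepsilon\min(1,kx)$, and the order-$k$ filter of $w$ satisfies*
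$$\sqrt{u(1)}=\exp\Big(-\varepsilon\sum_{j\le k/2}\frac1j\Big).$$

*Proof.* Let $M=\lfloor k/2\rfloor$, with $k-M$ at least the order of $w_0$. Keep the variance and the partial autocorrelations $\alpha_l$ of $w_0$, except that
$$\alpha_{k+1-j}=\tanh(\varepsilon/j),\qquad\alpha_{k+j}=-\tanh(\varepsilon/j),\qquad j=1,\dots,M .$$
Every finite sequence in $(-1,1)$ is the partial autocorrelation sequence of a stationary autoregression [23]. Let $w$ be the resulting density, and let $\psi_l$ be its order-$l$ filter divided by the prediction standard deviation. Then $w_0=|\psi_{k-M}|^{-2}$ and $w=|\psi_{k+M}|^{-2}$.

Fix $z=e^{ix}$ with $|x|\le\pi$. Let $\mathsf K_l$ be the reflection $y\mapsto z^l\bar y$ of $\mathbb C=\mathbb R^2$. The Durbin–Levinson recursion reads
$$\psi_l(z)=\exp\{-\operatorname{artanh}(\alpha_l)\,\mathsf K_l\}\,\psi_{l-1}(z).$$
At $z=1$ all the values are real and $\mathsf K_l$ fixes them. So $\psi_{k+M}(1)=\psi_{k-M}(1)$, and the formula for $u(1)$ follows.

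For general $z$ we have $\psi_{k+M}=\mathsf T_M\psi_{k-M}$, where
$$\mathsf T_0=\mathrm{Id},\qquad\mathsf T_j=e^{\varepsilon\mathsf K_{k+j}/j}\,\mathsf T_{j-1}\,e^{-\varepsilon\mathsf K_{k+1-j}/j}.$$
I claim that $\|\mathsf T_M-\mathrm{Id}\|\le C\varepsilon$, with $C$ absolute. Since $\|\mathsf K_{k+j}-\mathsf K_{k+1-j}\|\le2j|x|$,
$$\|\mathsf T_j-\mathrm{Id}\|\le e^{2\varepsilon/j}\|\mathsf T_{j-1}-\mathrm{Id}\|+C\varepsilon|x| .$$
For $\varepsilon\le1/4$, iteration gives
$$\|\mathsf T_j-\mathrm{Id}\|\le C\varepsilon|x|\sum_{l\le j}(j/l)^{2\varepsilon}\le C\varepsilon|x|j .$$
This is $O(\varepsilon)$ up to $j_0=\min(M,\lceil1/|x|\rceil)$.

Suppose $j_0<M$. For $j_0\le j\le M$ put
$$\mathsf X_j=\varepsilon\mathsf K_{k+j}/j,\qquad \mathsf U_j=\sum_{l=j+1}^M\mathsf X_l,\qquad \mathsf P_j=e^{\mathsf X_j}\cdots e^{\mathsf X_{j_0+1}},\qquad \mathsf N_j=(\mathrm{Id}+\mathsf U_j)\mathsf P_j ,$$
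with $\mathsf P_{j_0}=\mathrm{Id}$. Abel summation gives $\|\mathsf U_j\|\le C\varepsilon/(j|x|)$, which is at most $1/2$ if $\varepsilon_0$ is small. Also
$$\mathsf N_j-\mathsf N_{j-1}=\big\{e^{\mathsf X_j}-\mathrm{Id}-\mathsf X_j+\mathsf U_j(e^{\mathsf X_j}-\mathrm{Id})\big\}\mathsf P_{j-1}.$$
Hence $\|\mathsf N_j-\mathsf N_{j-1}\|\le C\varepsilon^2j^{-2}|x|^{-1}\|\mathsf N_{j-1}\|$. These coefficients sum to $O(\varepsilon^2)$ over $j>j_0$, so $\mathsf P_M=\mathsf N_M=\mathrm{Id}+O(\varepsilon)$. After transposition, the same argument treats the factors to the right of $\mathsf T_{j_0}$. This proves the claim.

Consequently $q=1/w-1/w_0$ is $O(\varepsilon)$ uniformly. It is a trigonometric polynomial of degree at most $2k$, so $\|q'\|_\infty\le C\varepsilon k$. Since $g=-w_0^2q/(1+w_0q)$, the bounds on $g$ hold once $k\ge\|w_0'\|_\infty$. ∎

*Necessity in (a), and the first part of (c).* Suppose $D(k)\ge\delta>0$ along a subsequence, and fix $0<\eta<\delta/(2C_0)$. Apply Lemma 6 with $\varepsilon=\eta/\sum_{j\le k/2}j^{-1}$. Concavity gives $\mu(x)\ge\mu(1/k)\min(1,kx)$, so $g$ eventually has modulus $\mu/2$. Also $\|g\|_\infty\to0$. By Theorem 3.1,
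$$t_1\Rightarrow\xi_1(e^{-\eta},0)=\frac{e^{-\eta}Z_1(1)^2-e^{\eta}}{2\sqrt{J_1}} .$$
This law does not depend on $w_0$, and the variable is almost surely smaller than $\xi_1$.

Apply Lemma 5 to $\mathcal L_T(w)=P_w(t_1<x)$. For a suitable $x$ and generic $w$, it gives $\limsup P_w(t_1<x)>P(\xi_1\le x)$. If $\limsup D(k)=\infty$, then $\eta$ can be arbitrarily large, and Lemma 5 applies with $c=1$ for every $x$. Intersect the generic sets over integer $x$. ∎

The second perturbation is antisymmetric about $i$. A *tilt of width $1/\ell$* is an even function $g$ with $g(ie^{ix})=\chi(x)$ for $|x|\le\pi/2$, where $\chi$ is odd, continuous, and zero for $|x|\ge1/\ell$.

**Lemma 7.** *Let $w_0$ be a base. Let $g_T$ be tilts of width $1/\ell$, with $\chi\ge0$ on $x>0$, $\|g_T\|_\infty\to0$, $\ell\to\infty$ and $k\le\ell\le n$. Pass to a subsequence on which the order-$k$ filter $a^0$ of $w_0$, with prediction variance $\sigma_0^2$, is constant. Put $\phi_0=|a^0|^2/\sigma_0^2$. Then, for $w=w_0+g_T$, we have $u\to\phi_0w_0$ uniformly and*
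$$h_T=\lim_K\Gamma_K(\phi_0w_0)+\frac{\phi_0(i)+o(1)}\pi\int_{1/n}^{1/\ell}\frac{\chi(x)}x\,dx+o(1).$$
*If $k\to\infty$, then $\phi_0w_0\equiv1$.*

*Proof.* Such a subsequence exists because $a^0$ stops changing once $k$ reaches the order of $w_0$. The two sets of Yule–Walker equations give
$$\int|a-a^0|^2w\,dm=-\int a^0\,\overline{(a-a^0)}\,g_T\,dm .$$
Thus $\|a-a^0\|_2\le C\|g_T\|_2=o(\ell^{-1/2})$, and so $\|a-a^0\|_1\to0$. Therefore $\phi=|a|^2/\sigma^2$ satisfies $\|\phi-\phi_0\|_1\to0$.

Write $u=\phi w_0+\phi g_T$. For the first term use $|\Gamma_n(v)|\le\|v\|_1$. For the second, apply Lemma 4 with indices $1$ and $n$. On $0<x\le1$ we have $\Delta(\phi g_T)(x)=2\chi(x)(\phi_0(i)+o(1))$, uniformly. ∎

Let $g_{\ell,\theta}$ be the tilt with
$$\chi(x)=\theta\,\mu\big(\min\{x,(1/\ell-x)_+\}\big),\qquad x\ge0 .$$
It has modulus $2|\theta|\mu$. For $K\ge\ell$,
$$\int_{1/K}^{1/\ell}\frac{\chi(x)}x\,dx=\theta\int_{1/K}^{1/\ell}\frac{\mu(x)}x\,dx+O\big(|\theta|\mu(1/\ell)\big).\tag{B.1}$$

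*Necessity in (b), and the second part of (c).* By (a), the condition $D(k)\to0$ is necessary. Suppose $H_T(k)\to H\in(0,\infty]$ along a subsequence, and take $g_T=g_{k,1/4}$. Lemma 7 and (B.1) give
$$\rho_T(i)\to1,\qquad h_T\to\frac H{4\pi w_0(i)}\ge\frac H{8\pi}.$$
Fix $x>0$. By Theorem 3.1 and (L2), the limit of $P_{w_0+g_T}(F_{3,4}>x)$ is at least a constant $c>P(|\xi_i|^2>x)$ that does not depend on $w_0$. If $H=\infty$, then $c=1$. Lemma 5 completes the proof. ∎

### Appendix C. Proof of Theorem 3.3

Write $a_{(k)},\sigma_k,u_k,G_k$ to display the order.

**Lemma 8.** *For every even, continuous, positive $w$ and every $|\omega|=1$, $K^{-1}\sum_{k=1}^K|u_k(\omega)-1|\to0$.*

*Proof.* The polynomials $\varphi_k(z)=z^ka_{(k)}(1/z)/\sigma_k$ are orthonormal in $L^2(w\,dm)$. The sum $\sum_{k\le K}|\varphi_k(z)|^2$ is the largest value of $|p(z)|^2$ over polynomials $p$ of degree at most $K$ and unit norm in that space. Hence
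$$\sum_{k\le K}|\varphi_k(z)|^2\le\frac{K+1}{\min w},\qquad|z|\le1.\tag{C.1}$$

For $|z|=e^{-1/K}$, formula (0) can be written as
$$G_k(z)=\varphi_k(z)\,b_k(z),\qquad b_k(z)=\int\overline{\varphi_k(y)}\,\frac{z\bar y}{1-z\bar y}\,\{w(y)-w(z/|z|)\}\,dm(y).$$
Subtracting the constant $w(z/|z|)$ changes nothing, because the other factors have only negative frequencies. By Bessel's inequality and the uniform continuity of $w$,
$$\sum_k|b_k(z)|^2\le\int\frac{|w(y)-w(z/|z|)|^2}{w(y)\,|1-z\bar y|^2}\,dm(y)=o(K),$$
uniformly on this circle. With (C.1), it follows that $K^{-1}\sum_{k\le K}|G_k(z)|\to0$ uniformly there.

Now average the inequality of Lemma 2 over $k$. The first term tends to zero by the last bound. The second tends to zero by (C.1) and the continuity of $w$. ∎

By Lemma 8 there are $\varepsilon_T\to0$ such that a proportion tending to one of the $k\le K$ satisfy $|u_k(1)-1|+|u_k(-1)-1|\le\varepsilon_T$. Theorem 3.1 gives the stated limits along every deterministic sequence of such $k$, and hence uniformly over them. Averaging over the independent draw proves the theorem. ∎

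### Appendix D. Proof of Theorem 4.1

**Lemma 9.** *Let $\mathbf f$ be as in Theorem 3.1, $k=0$, $b\to\infty$ and $b=o(\sqrt T)$. Conditionally on the data, in probability, the bootstrap statistics satisfy the conclusions of Theorem 3.1, with $h_T=\Gamma_n(w)/\gamma(0)$ replaced by $h_T^*=\Gamma_b(w)/\gamma(0)$. Also $R^*_\omega\Rightarrow w(\omega)J_\omega$.*

*Proof.* By Lemma 1, the Gram matrix of each season's regression has inverse $O_p(T^{-2})$, and its scores are $O_p(T\log T)$. Centering is a projection, and the seasonal means of $V$ are $O_p(T^{-1/2})$. Therefore
$$|\check V-V|=O_p(\log T).$$
Let $\check\eta\in\mathbb R^b$ be a randomly drawn block of $\check V$, and let $\eta$ be the same block of $V$. Then $E^*|\check\eta-\eta|^2=O_p(b\log^2T/T)=o_p(1)$.

Let $M$ be any deterministic $b\times b$ matrix with bounded entries. Put $e_M=b^{-1}E(\eta'M\eta)$, which does not depend on the position of the block. Three estimates hold:
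$$E^*\frac{\eta'M\eta}b-e_M=o_p(1),\qquad E^*\Big|\frac{\eta'M\eta}b-e_M\Big|^2=O_p(1),\qquad E^*\frac{|\check\eta'M\check\eta-\eta'M\eta|}b=o_p(1).\tag{D.1}$$
The first expression is a centered quadratic form in $V$ with $O(Tb)$ entries of size $O(1/T)$, so its variance is $O(b/T)$. The second follows from Lemma 1(a). The third follows from $E^*|(M+M')\eta|^2=O_p(b^2)$, $\|M\|=O(b)$ and the Cauchy–Schwarz inequality.

By (D.1), the average of $b^{-1}\check\eta'M\check\eta$ over the drawn blocks is $e_M+o_p(1)$. A final incomplete block is negligible, since $e_M=O(\sqrt b)$ and $b^{3/2}=o(n)$. In particular, $n^{-1}|V^*|^2=\gamma(0)+o_p(1)$, and the within-block part of $Q^*_\omega$ equals
$$\sum_{j\le b}(1-j/b)\bar\omega^j\gamma(j)+o_p(1).$$
By Fejér's theorem its real part is $\frac12(w(\omega)-\gamma(0))+o_p(1)$. At $\omega=i$ its imaginary part is $\Gamma_b(w)+o_p(1)$.

Let $\mathbf s$ be the sum of the yearly vectors in a drawn block, divided by $\sqrt{b/4}$. By (D.1), $E^*\mathbf s\mathbf s'\to\Sigma$ and Lindeberg's condition holds, both in probability. The residuals are centered, so only the first and last $b/4$ years contribute to $E^*\mathbf s$. This gives $E^*\mathbf s=O_p(b\log T/T)$, and hence $\sqrt{T/b}\,E^*\mathbf s=o_p(1)$.

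The block sums are conditionally independent, so their off-diagonal quadratic forms are controlled by second moments. The grouping argument of Lemma 1(c) therefore applies. The between-block part of $Q_\omega^*$ and $R^*_\omega$ converge jointly to $w(\omega)(I_\omega,J_\omega)$. Within-block partial sums do not affect $R^*_\omega$, since by (D.1) their mean square is $O_p(b)$.

With $k=0$, the algebra in Step 2 of Appendix A uses only these facts. Substituting them into $\theta_\omega^*=Q^*_\omega/\sqrt{\gamma(0)R_\omega^*}$ proves the lemma. ∎

*Proof of Theorem 4.1.* When $k=0$, $\rho_T(\omega)^2=w(\omega)/\gamma(0)$. Part (a) follows from Theorem 3.1, Lemma 9 and (L1).

For sufficiency in (b), Lemma 4 gives $|h_T-h_T^*|\le CH_T(b)+o(1)\to0$. Every subsequence has a further subsequence on which $h_T$ converges in $[-\infty,\infty]$. If the limit is finite, $F_{\mathcal B}$ and $F^*_{\mathcal B}$ have the same continuous limit law. If it is infinite, so do $F_{\mathcal B}/h_T^2$ and $F_{\mathcal B}^*/h_T^2$. In both cases $d_T(F_{\mathcal B})\to0$ in probability.

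For necessity and (c), let $H_T(b)\to H\in(0,\infty]$ along a subsequence. Then $\int_0^1\mu(x)x^{-1}dx=\infty$. Choose $\ell\to\infty$ so slowly that $\int_{1/b}^{1/\ell}\mu(x)x^{-1}dx\to\infty$. Given a base $w_0$, define $\theta=\theta_T\to0$ by
$$\frac\theta\pi\int_{1/b}^{1/\ell}\frac{\mu(x)}x\,dx=-\lim_K\Gamma_K(w_0).$$
Put $g_T=g_{\ell,\theta}+g_{b,1/8}$. It tends uniformly to zero and eventually has modulus $\mu/2$. For $w=w_0+g_T$, Lemma 4 and (B.1) give
$$h_T^*\to0,\qquad h_T\to\frac H{8\pi\hat w_0(0)}\ge\frac H{16\pi}.$$

The limits of the $\rho_T(\omega)$ lie in $[1/2,2]$. By (L1), (L2) and compactness, the limit of $E_{w_0+g_T}\,d_T(F_{\mathcal B})$ is at least a constant $c>0$ that does not depend on $w_0$. If $H=\infty$, the bootstrap statistic is tight while $F_{\mathcal B}$ diverges, so $c=1$. Apply Lemma 5 with $\mathcal L_T(w)=E_w\,d_T(F_{\mathcal B})$. ∎

### Appendix E. Proof of Theorem 5.1

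**Lemma 10.** *Let $w_0$ be a base, and let $\mathcal E_T$ be events determined by the data and the randomization, with $P_{w_0}(\mathcal E_T)\to0$. Then there are tilts $g_T$ with $\|g_T\|_\infty\to0$ such that, under $w_0+g_T$, the probability of $\mathcal E_T$ tends to zero and $F_{\mathcal B}\to\infty$ in probability.*

*Proof.* Put $\pi_T=\max\{P_{w_0}(\mathcal E_T),1/T\}$. Choose $N=N_T\to\infty$ with $N=o(\log(1/\pi_T))$, and let $\ell=n/N$. Then $K_T\le\ell$ eventually.

Take a tilt of width $1/\ell$ with $0\le\chi\le(\log N)^{-1/2}$ on $x>0$, and with $\chi=(\log N)^{-1/2}$ on $[1/n,1/(2\ell)]$. Then
$$\int_{1/n}^{1/\ell}\frac{\chi(x)}x\,dx\ge\frac{\log(N/2)}{\sqrt{\log N}}\to\infty .$$
By Lemma 7 and Theorem 3.1, applied along subsequences, $F_{\mathcal B}\to\infty$ in probability for every deterministic sequence $k\le K_T$. The divergence is therefore uniform in $k\le K_T$, and it also holds for an independent random $k$.

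The two covariance matrices of $V$ have eigenvalues in $[1/2,2]$. Their difference is the Toeplitz matrix of $g_T$, whose squared Frobenius norm is at most $n\|g_T\|_2^2\le CN$. The Kullback–Leibler divergence of the perturbed Gaussian law from the base law is therefore at most $CN$. Independent randomization does not change this divergence. Applying the data-processing inequality to the indicator of $\mathcal E_T$ gives
$$P_{w_0+g_T}(\mathcal E_T)\le\frac{CN+\log2}{\log(1/\pi_T)}\to0 .\qquad∎$$

*Proof of Theorem 5.1.* For (a), fix a base and its constant $C$, and take $\mathcal E_T=\{\hat c_T>C\}$. Lemma 10 gives $P_{w_0+g_T}(F_{\mathcal B}>\hat c_T)\to1$. Apply Lemma 5 with $\mathcal X=\mathcal W$ and $c=1$.

For (b), fix a base and $\eta>0$. As $k$ varies, the base has only finitely many filters, and each has $\|u\|_1<\infty$. So $F_{\mathcal B}$ is tight, by Theorem 3.1. Choose $C$ with $\liminf P_{w_0}(F_{\mathcal B}\le C)>1-\eta$.

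By consistency at $w_0$, the event $\mathcal E_T=\{\hat\Psi_T(C)\le1-\eta\}$ has probability tending to zero. Under the perturbation in Lemma 10 it still does, while $P(F_{\mathcal B}\le C)\to0$. Hence $\liminf E_{w_0+g_T}\,d_T\ge1-\eta$. Lemma 5 with $\mathcal L_T(w)=E_w\,d_T$ and $c=1$ proves (b).

The argument uses consistency only at bases, which belong to $\mathcal W$. This gives the last assertion. ∎

## References

[1] S. Hylleberg, R. F. Engle, C. W. J. Granger, B. S. Yoo, Seasonal integration and cointegration, *J. Econometrics* 44 (1990).

[2] J. Breitung, P. H. Franses, On Phillips–Perron-type tests for seasonal unit roots, *Econometric Theory* 14 (1998).

[3] N. Zou, D. N. Politis, Bootstrap seasonal unit root test under periodic variation, arXiv:1608.04039.

[4] S. E. Said, D. A. Dickey, Testing for unit roots in autoregressive-moving average models of unknown order, *Biometrika* 71 (1984).

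[5] Y. Chang, J. Y. Park, On the asymptotics of ADF tests for unit roots, *Econometric Reviews* 21 (2002).

[6] T. del Barrio Castro, D. R. Osborn, A. M. R. Taylor, On augmented HEGY tests for seasonal unit roots, *Econometric Theory* 28 (2012).

[7] T. del Barrio Castro, P. M. M. Rodrigues, A. M. R. Taylor, Semi-parametric seasonal unit root tests, *Econometric Theory* 34 (2018).

[8] E. Paparoditis, D. N. Politis, The asymptotic size and power of the augmented Dickey–Fuller test for a unit root, *Econometric Reviews* 37 (2018).

[9] J. Faust, Near observational equivalence and theoretical size problems with unit root tests, *Econometric Theory* 12 (1996).

[10] B. M. Pötscher, Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters, *Econometrica* 70 (2002).

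[11] U. K. Müller, The impossibility of consistent discrimination between I(0) and I(1) processes, *Econometric Theory* 24 (2008).

[12] A. Zygmund, *Trigonometric Series*, 2nd ed., Cambridge University Press, 1959.

[13] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[14] E. A. Rakhmanov, On Steklov's conjecture in the theory of orthogonal polynomials, *Mat. Sb.* 108 (1979).

[15] M. U. Ambroladze, On the possible rate of growth of polynomials orthogonal with a continuous positive weight, *Mat. Sb.* 182 (1991).

[16] S. Denisov, The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,1/w\in L^\infty(\mathbb T)$, arXiv:1611.00267.

[17] S. Denisov, K. Rush, On Schur parameters in Steklov's problem, *J. Approx. Theory* 215 (2017).

[18] A. Máté, P. Nevai, V. Totik, Szegő's extremum problem on the unit circle, *Ann. of Math.* 134 (1991).

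[19] R. Bessonov, S. Denisov, Zero sets, entropy, and pointwise asymptotics of orthogonal polynomials, arXiv:1911.11280.

[20] R. Bessonov, A. Nicolau, From local to global asymptotic behaviour of orthogonal polynomials, arXiv:2606.04640.

[21] G. Baxter, A norm inequality for a "finite-section" Wiener–Hopf equation, *Illinois J. Math.* 7 (1963).

[22] A. E. Dudek, J. Leśkow, E. Paparoditis, D. N. Politis, A generalized block bootstrap for seasonal time series, *J. Time Series Analysis* 35 (2014).

[23] O. Barndorff-Nielsen, G. Schou, On the parametrization of autoregressive models by partial autocorrelations, *J. Multivariate Analysis* 3 (1973).
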